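\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Gini's gamma lies between Kendall's tau and Spearman's rho\\ for symmetric totally positive copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
It is shown that Kendall's tau $\tau$, Gini's gamma $\gamma$ and Spearman's rho $\rho$ satisfy
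$$0\le\tau\le\gamma\le\rho\le\tfrac32\gamma$$
for every symmetric copula whose measure is totally positive of order 2. This class contains the Gaussian copulas with non-negative correlation and all Archimedean copulas with completely monotone inverse generator. On it, the result refines the Cap\'era\`a--Genest inequality $\tau\le\rho$. All cases of equality in $\tau\le\gamma$ are determined, and there is exactly one for each value of $\tau\in[0,1]$. Total positivity cannot be relaxed to stochastic increasingness. In addition, the conjecture of Fuchs and Tschimpke that an Archimedean copula is positive measure inducing (PMI) if and only if it is positively quadrant dependent is disproved in both directions. It fails even under complete monotonicity, where its intended consequence $3\gamma\ge2\rho$ nevertheless holds.
\end{abstract}

\noindent\textit{Keywords:} Archimedean copula; Dependence property; Gini's gamma; Kendall's tau; Total positivity

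\section{Introduction}

Kendall's tau $\tau$, Spearman's rho $\rho$ and Gini's gamma $\gamma$ each summarize the concordance of two continuous random variables in one number. The pairs of values they can attain over all copulas are now known: see \cite{SPT} for $(\tau,\rho)$, \cite{KS} for $(\tau,\gamma)$ and \cite{ARS} for $(\rho,\gamma)$. In that generality none of the three dominates another.

Positive dependence changes the picture. Cap\'era\`a and Genest \cite{CG} (see also \cite{FN}) proved $0\le\tau\le\rho$ for copulas that are left tail decreasing and right tail increasing, hence for all stochastically increasing (SI) copulas. Rockel \cite{Rockel} recently showed that SI copulas also satisfy $\xi\le\tau$, where $\xi$ is Chatterjee's coefficient. Much less is known about Gini's gamma. To compare it with Spearman's rho, Fuchs and Tschimpke \cite{FT} introduced the property \emph{positive measure inducing} (PMI) and showed that it implies $3\gamma\ge2\rho$. They conjectured that an Archimedean copula is PMI exactly when it is positively quadrant dependent (PQD). Kendall's tau is quadratic in the copula and lies outside the class of measures that their theorem compares.

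The present paper asks where Gini's gamma belongs in the Cap\'era\`a--Genest inequality, and whether a classical dependence property determines its place.

In Section \ref{Sec.TP} we describe the class $\T$ of symmetric copulas with a totally positive measure and disprove the conjecture (Theorem \ref{Thm.Arch}). In particular, members of $\T$ need not be PMI. In Section \ref{Sec.Order} we show that every $C\in\T$ nevertheless satisfies
\begin{equation}\label{Chain}
0\le\tau(C)\le\gamma(C)\le\rho(C)\le\tfrac32\,\gamma(C).
\end{equation}
The main result is the inequality $\tau\le\gamma$ together with its equality cases (Theorem \ref{Thm.Main}). Its proof conditions the copula on a shrinking square. At every step, one of the two ends of the diagonal can be cut off without increasing, to first order, a weighted version of $\gamma-\tau$. Section \ref{Sec.Test} records a consequence for model selection. The proofs are collected in the Appendix.

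\bigskip
We write $\I:=[0,1]$. For a bivariate copula $C$, $\mu_C$ is its measure, $(U,V)$ is a random vector with law $\mu_C$, and $\nu(C)$ is the copula of $(1-U,1-V)$. The symbols $M$, $W$ and $\Pi$ denote the comonotonicity, countermonotonicity and independence copulas. A copula is \emph{symmetric} if $C(u,v)=C(v,u)$, PQD if $C\ge\Pi$, and SI if (a version of) $u\mapsto\PP(V\le v\mid U=u)$ is non-increasing for all $v$. The last condition is equivalent to concavity of every section $C(\cdot,v)$; see \cite{Nelsen} for background. With $(U',V')$ an independent copy of $(U,V)$,
\begin{gather*}
\tau(C)=\EE\big[\sgn(U-U')\sgn(V-V')\big],\qquad \rho(C)=12\,\EE[UV]-3,\\
\gamma(C)=2\,\EE\big[\,|U+V-1|-|U-V|\,\big].
\end{gather*}

A copula $A$ is \emph{invariant} if $\mu_A$ is preserved by all symmetries of the square. It then generates the measure of concordance \cite{EMT}
$$
\kappa_A(C):=\alpha(A)\Big(\int C\dd\mu_A-\frac14\Big),\qquad \alpha(A):=\Big(\int M\dd\mu_A-\frac14\Big)^{-1}>0 .
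$$
The choice $A=\Pi$ gives $\rho$ with $\alpha(A)=12$, and $A=(M+W)/2$ gives $\gamma$ with $\alpha(A)=8$. Following \cite{FT}, put
$$
E_C(u,v):=C(u,v)+C(1-u,v)+C(u,1-v)+C(1-u,1-v)-1 .
$$
As observed in \cite{FT}, invariance of $\mu_A$ yields
\begin{equation}\label{Rep}
\kappa_A(C)=\frac{\alpha(A)}4\int E_C\dd\mu_A,\qquad
\gamma(C)=2\int_0^1E_C(t,t)\dd t,\qquad
\rho(C)=3\int_{\I^2}E_C(u,v)\dd u\dd v .
\end{equation}
The copula $C$ is PMI if $E_C$ is $2$-increasing on $(0,\frac12)^2$, and \emph{negative measure inducing} (NMI) if $-E_C$ is. If $C$ has a density $c$, then PMI means
\begin{equation}\label{PMI}
c(u,v)-c(1-u,v)-c(u,1-v)+c(1-u,1-v)\ge0\quad\text{for a.e. }(u,v)\in(0,\tfrac12)^2 .
\end{equation}

\section{Total positivity and the property PMI}\label{Sec.TP}

We use total positivity in a form that does not require a density; see \cite{CMS,DM}. For intervals, $A_1<A_2$ means that $A_1$ lies to the left of $A_2$.

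\begin{definition}[The class $\T$]
The measure $\mu_C$ is \emph{totally positive of order 2} (TP2) if
\begin{equation}\label{TP2}
\mu_C(A_1\times B_1)\,\mu_C(A_2\times B_2)\ge\mu_C(A_1\times B_2)\,\mu_C(A_2\times B_1)
\end{equation}
for all intervals $A_1<A_2$ and $B_1<B_2$ in $\I$. We denote by $\T$ the class of symmetric copulas with a TP2 measure.
\end{definition}

Every symmetric copula with a TP2 density belongs to $\T$. Moreover, $\T$ is closed under $\nu$ and under pointwise limits. It is also closed under conditioning on squares, which is the property we exploit. For conditional copulas of this kind and their relation to positive dependence, see \cite{JW,DFS}.

\begin{lemma}[Conditioning on squares]\label{Lem.Basic}
Let $C\in\T$ and let $J\subseteq\I$ be an interval of positive length.
\begin{enumerate}
\item $C$ is SI and $\mu_C(J^2)>0$.
\item The common distribution function $R_J$ of $U$ and $V$ given $(U,V)\in J^2$ is continuous and strictly increasing on $J$.
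\item The copula $C_J$ of $(U,V)$ given $(U,V)\in J^2$ belongs to $\T$.
\end{enumerate}
\end{lemma}

\begin{exa}[Gaussian, FGM and frailty copulas]\label{Ex.Families}
Gaussian and Farlie--Gumbel--Morgenstern copulas with non-negative parameter belong to $\T$. A strict Archimedean copula $\psi(\varphi(u)+\varphi(v))$ with smooth inverse generator $\psi=\varphi^{-1}$ has density $\psi''(\varphi(u)+\varphi(v))\varphi'(u)\varphi'(v)$. It therefore belongs to $\T$ whenever $\psi''$ is log-convex \cite{MS}. This holds if $\psi$ is completely monotone, in which case we speak of a \emph{frailty copula}. The positively dependent Clayton, Gumbel, Joe, Frank and Ali--Mikhail--Haq copulas are of this type.
\end{exa}

\begin{exa}[Ordinal sums]\label{Ex.Ordinal}
The closure of the class of frailty copulas is stable under finite ordinal sums. For $0\le a<b\le1$, let $O_{a,b}$ be the copula that spreads mass $b-a$ uniformly over $[a,b]^2$ and puts the remaining mass on the diagonal. Then $O_{a,b}$ is a limit of frailty copulas and hence belongs to $\T$. With $\ell:=b-a$ and $z:=\max\{0,\min\{\frac12-a,b-\frac12\}\}/\ell$,
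\begin{equation}\label{Ordinal}
\tau(O_{a,b})=1-\ell^2,\qquad \rho(O_{a,b})=1-\ell^3,\qquad
\gamma(O_{a,b})-\tau(O_{a,b})=\frac{\ell^2}{3}(1-2z)^2(1+4z).
\end{equation}
We set $O_{a,a}:=M$.
\end{exa}

The next result disproves Conjecture 1 of \cite{FT}, including its version for negative dependence.

\begin{theorem}[Archimedean copulas and PMI]\label{Thm.Arch}\leavevmode
\begin{enumerate}
\item For all sufficiently large $n$, the frailty copula with inverse generator
$$\psi_n(x)=\frac47\cdot\frac1{1+x}+\frac37\,e^{-nx}$$
is not PMI, although it belongs to $\T$ and is therefore PQD.
\item There is an Archimedean copula that is PMI but not PQD.
\item There is an Archimedean copula $C\le\Pi$ that is not NMI.
\end{enumerate}
\end{theorem}

Thus the inequality $3\gamma\ge2\rho$ cannot be obtained for all frailty copulas by way of PMI.

\section{Total positivity and the ordering of measures of concordance}\label{Sec.Order}

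We first state an inequality for symmetric SI copulas and then describe how $\gamma-\tau$ reacts to conditioning. Together they lead to the main Theorem \ref{Thm.Main}. Put
\begin{gather*}
\Delta(C):=\gamma(C)-\tau(C),\qquad d(C):=\EE\sgn(U+V-1),\\
Z_C(a):=C(a,a)-2\,\PP(U\le a,\ U+V>1),\qquad a\in[0,\tfrac12].
\end{gather*}
Note that $\Delta(\nu(C))=\Delta(C)$, whereas $d(\nu(C))=-d(C)$.

\begin{proposition}[A corner inequality]\label{Prop.Corner}\leavevmode
\begin{enumerate}
\item If $C$ is symmetric and SI, then $Z_C\ge0$ on $[0,\frac12]$.
\item If $C\in\T$ and $Z_C(a_0)=0$ for some $a_0\in(0,\frac12)$, then either $C=\Pi$ or $C(a,a)=a$ for all sufficiently small $a$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Effect of conditioning]\label{Prop.Step}
There is an absolute constant $K$ such that, for all $C\in\T$ and $\eps\in(0,1)$,
$$
\left|\,\Delta(C)-\mu_C\big([\eps,1]^2\big)^2\,\Delta\big(C_{[\eps,1]}\big)-2\,C(\eps,\eps)\,d(C)-4\int_{(\eps,1]}w_C\dd\eta_\eps\right|\le K\eps^2 .
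$$
Here $\eta_\eps(B):=\mu_C([0,\eps]\times B)$ and
$$
w_C(v):=\begin{cases}d(C)+Z_C(v),& v\le\frac12,\\[2pt] Z_{\nu(C)}(1-v),& v>\frac12.\end{cases}
$$
\end{proposition}

If $d(C)\ge0$, then both first order terms are non-negative by Proposition \ref{Prop.Corner}. If $d(C)<0$, the same is true for $\nu(C)$, and we cut at the upper end instead. By Lemma \ref{Lem.Basic} this step can be repeated until the square has shrunk to a point.

\begin{theorem}[Comparison of Kendall's tau and Gini's gamma]\label{Thm.Main}
Every $C\in\T$ satisfies
$$\tau(C)\le\gamma(C).$$
Equality holds if and only if $C=O_{a,1-a}$ for some $a\in[0,\frac12]$. In particular, the inequality is strict for every absolutely continuous $C\in\T$ other than $\Pi$.
\end{theorem}

The remaining comparisons are linear in $C$ and follow more directly from \eqref{Rep}.

\begin{proposition}[Comparison of Gini's gamma and Spearman's rho]\label{Prop.Linear}\leavevmode
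\begin{enumerate}
\item If $C$ is concave in each argument, then $\gamma(C)\le\rho(C)$.
\item If $C\in\T$, then $8\,\kappa_A(C)\le\alpha(A)\,\gamma(C)$ for every invariant copula $A$. In particular, $2\rho(C)\le3\gamma(C)$.
\end{enumerate}
\end{proposition}

SI copulas are PQD and hence have $\tau\ge0$, so we arrive at the announced ordering.

\begin{corollary}\label{Cor.Chain}
The inequalities \eqref{Chain} hold for every $C\in\T$, and in particular for every frailty copula.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item By \eqref{Ordinal}, for each $t\in[0,1]$ the minimum of $\gamma$ over $\{C\in\T:\tau(C)=t\}$ equals $t$ and is attained by exactly one copula. The constant $\frac32$ is approached by $O_{a,1-a}$ as $a\to0$, and $\gamma=\rho$ holds at $M$. All these copulas are limits of frailty copulas, so no constant in \eqref{Chain} can be improved on that subclass.
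\item If the copula of $(1-U,V)$ belongs to $\T$, then all inequalities in \eqref{Chain} are reversed.
\item The proofs of $\tau\le\gamma$ and $2\rho\le3\gamma$ use symmetry. We do not know whether these two inequalities extend to all non-symmetric copulas with a TP2 measure.
\end{enumerate}
\end{remark}

In contrast to $\tau\le\rho$ and $\xi\le\tau$, the inequality $\tau\le\gamma$ is not a consequence of SI.

\begin{exa}[SI does not suffice]\label{Ex.SI}
There is a symmetric SI copula $C=\nu(C)$ with $\gamma(C)<\tau(C)$ and $3\gamma(C)<2\rho(C)$.
\end{exa}

\section{A consequence for testing}\label{Sec.Test}

The asymptotic tests (T1) and (T3) in \cite[Section 5]{FT} have null hypotheses of the form $8\kappa_A(C)\le\alpha(A)\gamma(C)$. By Proposition \ref{Prop.Linear}, these hypotheses hold on all of $\T$. Under the regularity conditions imposed there, a rejection therefore counts against every frailty model and its survival version, whatever the generator. Both tests reject for the bioclimatic data analysed in \cite{FT}. The exclusion of PQD Archimedean models suggested there relied on the conjecture. For frailty models it is now justified.

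\section{Appendix}

We write $\mu:=\mu_C$. Since the marginals are uniform, endpoints of intervals do not affect the mass of a rectangle. We repeatedly use SI in the following form: for intervals $A_1<A_2$ of positive length and $v\in\I$,
\begin{equation}\label{SI}
\PP(V\le v\mid U\in A_1)\ge\PP(V\le v\mid U\in A_2).
\end{equation}

\subsection{Proofs of Section \ref{Sec.TP}}

\begin{proof}[Proof of Lemma \ref{Lem.Basic}]
Taking $B_1=[0,v]$ and $B_2=(v,1]$ in \eqref{TP2} gives \eqref{SI}, so $C$ is SI. For disjoint intervals $J$ and $J'$, \eqref{TP2} and symmetry give
\begin{equation}\label{Minor}
\mu(J\times J')^2\le\mu(J\times J)\,\mu(J'\times J').
\end{equation}
Hence $\mu(J^2)=0$ would imply $\mu(J\times\I)=0$, which is impossible. This proves 1.

The function $R_J$ is continuous because $U$ has no atoms. It is strictly increasing by 1, applied to subintervals of $J$. Finally, symmetry and \eqref{TP2} are preserved by restriction to $J^2$, by normalization, and by applying the increasing homeomorphism $R_J$ to both coordinates.
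\end{proof}

\begin{proof}[Proof of Example \ref{Ex.Ordinal}]
Let $\psi,\chi$ be completely monotone inverse generators and let $p\in(0,1)$. Then $\psi_n(x):=p\,\psi(x)+(1-p)\chi(nx)$ is another one. Locally uniformly on $(0,\infty)$,
$$\psi_n(x)\to p\,\psi(x)\qquad\text{and}\qquad\psi_n(x/n)\to p+(1-p)\chi(x).$$
Therefore $\psi_n^{-1}(u)\to\psi^{-1}(u/p)$ for $0<u<p$, and $n\psi_n^{-1}(u)\to\chi^{-1}\big(\frac{u-p}{1-p}\big)$ for $p<u<1$. It follows that the copulas generated by $\psi_n$ converge to the ordinal sum of those generated by $\psi$ and $\chi$, placed on $[0,p]$ and $[p,1]$. Ordinal sums depend continuously on their components, so the first assertion follows. The copula $\Pi$ is a frailty copula, and $O_{a,b}$ is a limit of finite ordinal sums of copies of $\Pi$.

The formulas for $\tau$ and $\rho$ are standard. For $\gamma$, let $S,T$ be independent and uniform on $\I$. For $z\in[0,\frac12]$,
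$$\EE|S-z|-\EE\big|\tfrac{S+T}2-z\big|=z^2-\tfrac43z^3 .$$
Comparing $O_{a,b}$ with $M$ on the block $[a,b]^2$ gives $\EE|U+V-1|=\frac12-2\ell^2(z^2-\frac43z^3)$ and $\EE|U-V|=\ell^2/3$. Hence $\gamma-\tau=\ell^2(1-12z^2+16z^3)/3$, which is \eqref{Ordinal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Arch}]
1. Put $p:=4/7$. By the previous proof, the copulas generated by $\psi_n$ converge to the ordinal sum $C$ of $st/(s+t-st)$ on $[0,p]$ and $\Pi$ on $[p,1]$. On $(0,p)^2$ its density is
$$c(u,v)=\frac1p\cdot\frac{2st}{(s+t-st)^3},\qquad s=\frac up,\quad t=\frac vp .$$
The logarithmic derivative with respect to $t$ equals $\frac1t-\frac{3(1-s)}{s+t-st}$, which is positive if $2t(1-s)<s$. So $c(u,\cdot)$ is strictly increasing on $(0,p)$ whenever $s>2/3$.

Let $u\in(\frac8{21},\frac37)$ and $v\in(\frac37,\frac12)$. Then $s>2/3$ and $v<1-v<p<1-u$. Thus $c(u,v)<c(u,1-v)$ and $c(1-u,v)=c(1-u,1-v)=0$, so the left-hand side of \eqref{PMI} is negative. Consequently $E_C$ assigns negative volume to some rectangle in $(0,\frac12)^2$. By pointwise convergence, the same holds for the copula generated by $\psi_n$ if $n$ is large.

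\smallskip
2. We perturb the tail of a Frank generator. Let $\beta:=1-e^{-1}$ and $\psi_0(x):=-\log(1-\beta e^{-x})$, which generates the Frank copula with parameter $1$. Then $|\psi_0^{(j)}(x)|=e^{-x}h_j(e^{-x})$ for $j=1,2$, where $h_j(t):=\beta/(1-\beta t)^j$. For $\eps\in[0,\frac14]$ put
$$g(x):=x-\eps\log(1+x),\qquad\psi_\eps:=\psi_0\circ g .$$
Since $g'>0$, $h_2\ge h_1$ and $(g')^2>g''$, the function $\psi_\eps$ is decreasing and convex. It therefore generates an Archimedean copula $C_\eps$. For $\eps>0$,
$$\frac{\psi_\eps(2x)}{\psi_\eps(x)^2}\sim\frac{(1+2x)^\eps}{\beta(1+x)^{2\eps}}\to0\qquad(x\to\infty),$$
so $C_\eps$ is not PQD.

Write $x=\psi_\eps^{-1}(u)$, $y=\psi_\eps^{-1}(v)$ and
$$s=\frac{1-e^{-u}}\beta,\quad t=\frac{1-e^{-v}}\beta,\quad X=\frac1{1+x},\quad Y=\frac1{1+y},\quad N=X+Y-XY.$$
Then $e^{-g(x)}=s$, $e^{-g(y)}=t$, $e^{-g(x+y)}=stN^\eps$ and $1/(1+x+y)=XY/N$. The density of $C_\eps$ is
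$$
c_\eps(u,v)=N^\eps\,\frac{h_2(stN^\eps)(1-\eps XY/N)^2-\eps\,h_1(stN^\eps)(XY/N)^2}{h_1(s)h_1(t)(1-\eps X)(1-\eps Y)} .
$$
This expression is smooth in $(\eps,s,t,X,Y)$ wherever $N>0$, and at $\eps=0$ it does not depend on $X,Y$. Fix $r\in(0,\frac14)$. For $v\ge r$, the quantity $Y\le N$ is bounded away from $0$ and $\mathrm dY/\mathrm dv$ is bounded, uniformly in $\eps$. Hence $c_\eps-c_0$ and $\partial_v(c_\eps-c_0)$ are $O(\eps)$ uniformly on $(0,1]\times[r,1]$, and $\partial_u\partial_v(c_\eps-c_0)$ is $O(\eps)$ uniformly on $[r,1]^2$.

Let $P_\eps$ denote the left-hand side of \eqref{PMI} for $c_\eps$. These bounds and symmetry give
$$|P_\eps(u,v)-P_0(u,v)|\le O(\eps)\,(1-2u)(1-2v)\qquad\text{for }u,v\in(0,\tfrac12),\ \max\{u,v\}\ge r.$$
By the computation for Frank copulas in the appendix of \cite{FT}, $P_0(u,v)$ equals
$(e^{-v}-e^{v-1})(e^{-2u}-e^{-1})$ times a positive continuous function on $[0,\frac12]^2$. So $P_0$ is at least a positive multiple of $(1-2u)(1-2v)$. For small $\eps$ we conclude that $P_\eps\ge0$ where $\max\{u,v\}\ge r$.

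Finally, $c_0(1,1)=e\,c_0(0,1)>2c_0(0,1)$. We may therefore choose $r$ from the outset so that $c_0(1-u,1-v)-c_0(1-u,v)-c_0(u,1-v)>0$ on $[0,r]^2$. For small $\eps$ this persists for $c_\eps$, and $c_\eps(u,v)\ge0$ gives $P_\eps\ge0$ on $(0,r]^2$. Thus $C_\eps$ is PMI.

\smallskip
3. The generator $-\log\frac{1+t}2$ gives $C(u,v)=\max\{uv-\frac12(1-u)(1-v),0\}\le uv$. Its singular part lies on the strictly decreasing curve $v=\frac{1-u}{1+u}$ and charges every subarc, in particular the arc inside $(0,\frac12)^2$. The laws of $(1-U,V)$ and $(U,1-V)$ have their singular parts on increasing curves, so they do not charge that arc. The signed measure induced by $E_C$ is therefore positive on it, and $C$ is not NMI.
\end{proof}

\subsection{Proofs of Section \ref{Sec.Order}}

\begin{proof}[Proof of Proposition \ref{Prop.Corner}]
1. For $a\in[0,\frac12)$ put
$$\delta(a):=C(a,a),\qquad\bar\delta(a):=\nu(C)(a,a),\qquad Q(a):=\PP(U\le a,\ U+V>1),$$
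so that $Z:=Z_C=\delta-2Q$. These functions are Lipschitz and vanish at $0$. By symmetry of $C$,
\begin{align*}
s(a)&:=\PP(V\le a\mid a<U\le1-a)=\frac{C(a,1-a)-\delta(a)}{1-2a},\\
\bar s(a)&:=\PP(V>1-a\mid a<U\le1-a)=\frac{C(a,1-a)-\bar\delta(a)}{1-2a}.
\end{align*}
Let $0<h<a<b\le1$. Symmetry and \eqref{SI} give
$$\delta(a)-\delta(a-h)\ge2\mu\big((a-h,a]\times[0,a-h]\big)\ge2h\,\PP(V\le a-h\mid a<U\le b).$$
At every point $a>0$ of differentiability we therefore have
\begin{equation}\label{Chord}
\delta'(a)\ge2\,\frac{C(b,a)-C(a,a)}{b-a}\qquad\text{for all }b\in(a,1].
\end{equation}
The choice $b=1-a$ yields $\delta'\ge2s$ a.e. The same argument for $\nu(C)$ yields $\bar\delta'\ge2\bar s$ a.e. Using \eqref{SI} once more,
$$Q(a)-Q(a-h)\le\mu\big((a-h,a]\times(1-a,1]\big)\le h\,\bar s(a),$$
so $Q'\le\bar s$ a.e. In particular $2Q\le\bar\delta$, and hence
$$s-Q'\ge s-\bar s=\frac{\bar\delta-\delta}{1-2a}\ge\frac{2Q-\delta}{1-2a}=-\frac{Z}{1-2a}\qquad\text{a.e.}$$
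Since $Z'=(\delta'-2s)+2(s-Q')$, we obtain
\begin{equation}\label{ODE}
\frac{\mathrm d}{\mathrm da}\,\frac{Z(a)}{1-2a}\ge\frac{\delta'(a)-2s(a)}{1-2a}\ge0\qquad\text{for a.e. }a\in(0,\tfrac12).
\end{equation}
Together with $Z(0)=0$ and continuity at $\frac12$, this proves $Z\ge0$.

\smallskip
2. If $Z(a_0)=0$, then \eqref{ODE} shows that $\delta'(a)=2s(a)$ on a set $\Lambda$ of full measure in $(0,a_0)$. For $a\in\Lambda$, \eqref{Chord} and concavity of $C(\cdot,a)$ force $C(\cdot,a)$ to be affine on $[a,1-a]$, with slope $s(a)$.

Suppose that $a\in\Lambda$ and $s(a)>0$. Let $A_1<A_2$ be subintervals of $[a,1-a]$ of positive length, and put $P_i:=\PP(V\in\cdot\mid U\in A_i)$. Both laws give mass $s(a)$ to $[0,a]$. So \eqref{TP2} with $B_1=[0,a]$ yields $P_2(B)\ge P_1(B)$ for every interval $B\subseteq(a,1]$. As the total masses on $(a,1]$ agree, $P_1=P_2$ there. Consequently
$$\PP(V\in B\mid U\in A)=\PP(V\in B\mid a<U\le1-a)$$
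for all intervals $A\subseteq[a,1-a]$ of positive length and $B\subseteq(a,1]$.

If such points $a$ accumulate at $0$, we conclude that $C=\Pi$. Otherwise the continuous function $s$ vanishes near $0$. By \eqref{SI}, $s(a)=0$ implies $\PP(V\le a<U)=0$, that is, $C(a,a)=a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop.Step}]
All $O$-terms in this proof have absolute constants.

\emph{Step 1: mass near the opposite diagonal.} Let $H_u$ be a version of the conditional distribution function of $V$ given $U=u$ that is non-increasing in $u$. For $x\in\mathbb R$ and $t\in\I$,
$$\PP(U+V\le x+t)=\int_0^1H_u(x+t-u)\dd u\le t+\int_t^1H_{u-t}(x+t-u)\dd u\le t+\PP(U+V\le x).$$
So the distribution function of $U+V$ is $1$-Lipschitz. In particular,
\begin{equation}\label{Strip}
\PP(U+V=1)=0\qquad\text{and}\qquad\PP(|U+V-1|\le2\eps)\le4\eps .
\end{equation}

\emph{Step 2: Gini's gamma.} Put $S:=[\eps,1]^2$, $\theta:=C(\eps,\eps)$, $n:=\mu(S)=1-2\eps+\theta$, $R:=R_{[\eps,1]}$ and $C':=C_{[\eps,1]}$. Let $G(v):=\eta_\eps((\eps,v])$ for $v>\eps$ and $G(v):=0$ otherwise, so that $0\le G\le\eps-\theta$. By symmetry, $nR(u)=u-\eps-G(u)$ for $u\ge\eps$. Both $R$ and $G$ are non-decreasing. Hence, on $S$,
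$$n\,|R(u)-R(v)|=|u-v|-|G(u)-G(v)|,\qquad n\big(R(u)+R(v)-1\big)=u+v-1-g(u,v),$$
where $g(u,v):=\theta+G(u)+G(v)\in[0,2\eps]$. It follows that
$$n^2\gamma(C')=2\int_S\Big(|u+v-1-g(u,v)|-|u-v|+|G(u)-G(v)|\Big)\dd\mu(u,v).$$
For $|z|>2\eps$ we have $|z-g|=|z|-g\sgn z$, and for all other $z$ the two sides differ by at most $4\eps$. Put $k(u,v):=|u+v-1|-|u-v|$. Using \eqref{Strip} and $\mu(\I^2\setminus S)\le2\eps$, we obtain
\begin{equation}\label{GammaStep}
\begin{aligned}
\gamma(C)-n^2\gamma(C')={}&2\int_{\I^2\setminus S}k\dd\mu+2\,\EE\big[g(U,V)\sgn(U+V-1)\big]\\
&-2\,\EE|G(U)-G(V)|+O(\eps^2).
\end{aligned}
\end{equation}

\emph{Step 3: Kendall's tau.} Put
$$q(u,v):=\EE[\sgn(u-U)\sgn(v-V)]=4C(u,v)-2u-2v+1.$$
In the definition of $\tau(C)$, pairs with both points in $S$ contribute $n^2\tau(C')$. Pairs with both points outside $S$ have probability at most $4\eps^2$. Thus
\begin{equation}\label{TauStep}
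\tau(C)-n^2\tau(C')=2\int_{\I^2\setminus S}q\dd\mu+O(\eps^2).
\end{equation}
The functions $k$ and $q$ are symmetric and Lipschitz with absolute constants, and $k(0,v)=q(0,v)=1-2v$. So $k-q=O(\eps)$ on $\I^2\setminus S$, and the integrals in \eqref{GammaStep} and \eqref{TauStep} differ by $O(\eps^2)$.

\emph{Step 4: the remaining terms.} By symmetry and Fubini's theorem,
\begin{align*}
\EE\big[g(U,V)\sgn(U+V-1)\big]&=\theta\,d(C)+2\int_{(\eps,1]}\EE\big[\sgn(U+V-1)\mathbf 1_{\{V>v\}}\big]\dd\eta_\eps(v),\\
\EE|G(U)-G(V)|&=2\int_{(\eps,1]}\big(v-C(v,v)\big)\dd\eta_\eps(v).
\end{align*}
Hence $\Delta(C)-n^2\Delta(C')=2\theta\,d(C)+4\int_{(\eps,1]}w\dd\eta_\eps+O(\eps^2)$, where
$$w(v):=\EE\big[\sgn(U+V-1)\mathbf 1_{\{V>v\}}\big]-v+C(v,v).$$
Since $\PP(U+V=1)=0$, this function can be written in the two forms
\begin{align*}
w(v)&=d(C)+C(v,v)-2\,\PP(V\le v,\ U+V>1)\\
&=\PP(U>v,\ V>v)-2\,\PP(V>v,\ U+V<1).
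\end{align*}
By symmetry, the first equals $d(C)+Z_C(v)$ for $v\le\frac12$, and the second equals $Z_{\nu(C)}(1-v)$ for $v>\frac12$. Thus $w=w_C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Main}]
For $J=[a,b]\subseteq\I$ put $F(J):=\mu(J^2)^2\Delta(C_J)$, with $F(J):=0$ if $a=b$. Writing $r(u):=\mu([a,u]\times J)$, we have
\begin{align*}
F(J)={}&2\int_{J^2}\big(|r(u)+r(v)-r(b)|-|r(u)-r(v)|\big)\dd\mu(u,v)\\
&-\int_{J^2}\int_{J^2}\sgn(u-u')\sgn(v-v')\dd\mu(u,v)\dd\mu(u',v').
\end{align*}
So $F$ is continuous in $(a,b)$.

\smallskip
\emph{Step 1: the inequality.} Fix $N\ge2$ and let $J=[a,b]$ have length at least $2/N$. Suppose first that $d(C_J)\ge0$. Put $J':=[a+\frac1N,b]$ and $\eps:=R_J(a+\frac1N)\in(0,1)$. Then
$$\eps\le\frac1{N\mu(J^2)},\qquad(C_J)_{[\eps,1]}=C_{J'},\qquad\mu_{C_J}\big([\eps,1]^2\big)=\frac{\mu(J'\times J')}{\mu(J^2)}.$$
By Lemma \ref{Lem.Basic} we have $C_J\in\T$, and Proposition \ref{Prop.Corner} gives $w_{C_J}\ge0$. Applying Proposition \ref{Prop.Step} to $C_J$ and multiplying by $\mu(J^2)^2$ yields
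\begin{equation}\label{Descent}
F(J)\ge F(J')-K/N^2 .
\end{equation}
If $d(C_J)<0$, the same argument applied to $\nu(C_J)$ yields \eqref{Descent} with $J':=[a,b-\frac1N]$.

Starting from $J_0:=\I$, we obtain nested intervals $J_0\supset\dots\supset J_{N-1}$, where $J_i$ has length $1-i/N$ and
\begin{equation}\label{Path}
\Delta(C)=F(\I)\ge F(J_i)-K/N,\qquad i=0,\dots,N-1 .
\end{equation}
Since $|F(J_{N-1})|\le2/N^2$, letting $N\to\infty$ proves $\Delta(C)\ge0$.

\smallskip
\emph{Step 2: if $J=[a,b]$ with $a<b$, $F(J)=0$ and $C_J\ne\Pi$, then $C(a,a)=a$ and $C(b,b)=b$.}

Put $D:=C_J$, so that $\Delta(D)=0$, and let $\eta_\eps$ now refer to $D$. Suppose that $d(D)\ge0$. By Step 1, $\Delta(D_{[\eps,1]})\ge0$. Propositions \ref{Prop.Corner} and \ref{Prop.Step} then give, for $\eps<\frac12$,
\begin{equation}\label{Rigid}
2\,d(D)\,D(\eps,\tfrac12)+4\int_{(\eps,1/2]}Z_D\dd\eta_\eps\le K\eps^2 .
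\end{equation}
As $D(\eps,\frac12)\ge\eps/2$, this forces $d(D)=0$. The same argument for $\nu(D)$ excludes $d(D)<0$. So $d(D)=0$ and \eqref{Rigid} holds in every case.

Assume that $C(a,a)<a$, that is, $\mu([0,a]\times(a,1])>0$. Choose $a<x<y<R_J^{-1}(\frac12)$ with $p:=\mu([0,a]\times(x,1])>0$. Put $B:=(x,y]$ and $A:=(a,a+h]$, where $0<h<x-a$. By \eqref{SI},
$$\mu(A\times B)+\mu(A\times(y,1])\ge hp/a\ge hp .$$
Applying \eqref{TP2} to $A<B$ and $B<(y,1]$ gives
$$\mu(A\times B)\ge\mu(A\times B)\,\mu(B\times(y,1])\ge\mu(A\times(y,1])\,\mu(B^2).$$
Hence $\mu(A\times B)\ge mh$ with $m:=p\,\mu(B^2)/2>0$. For $\eps:=R_J(a+h)\le h/\mu(J^2)$, this implies
\begin{equation}\label{Spread}
\eta_\eps\big(R_J(B)\big)=\frac{\mu(A\times B)}{\mu(J^2)}\ge m\eps .
\end{equation}
Insert this into \eqref{Rigid} and let $h\to0$. It follows that $Z_D$ has a zero in $[R_J(x),R_J(y)]\subset(0,\frac12)$. Since $D\neq\Pi$, Proposition \ref{Prop.Corner} gives $D(\eps,\eps)=\eps$ for all small $\eps$. Then $\eta_\eps((\eps,1])=0$, which contradicts \eqref{Spread}. So $C(a,a)=a$. Applying this to $\nu(C)$ and $[1-b,1-a]$ gives $C(b,b)=b$.

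\smallskip
\emph{Step 3: the equality cases.} Let $\Delta(C)=0$. For each $N$, attach the interval $J_i$ of Step 1 to the time $i/N$, attach a point of $J_{N-1}$ to the time $1$, and interpolate the endpoints linearly. The endpoint functions are monotone and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to a continuous nested family of intervals $J(t)$, $t\in\I$, of length $1-t$. By \eqref{Path}, Step 1 and continuity of $F$, we have $F(J(t))=0$ for all $t$.

Let $t^*:=\inf\{t<1:C_{J(t)}=\Pi\}$, with $t^*:=1$ if this set is empty, and write $J(t^*)=[a,b]$. Step 2 applies to $J(t)$ for every $t<t^*$. By continuity, $C(u,u)=u$ for all $u\in[0,a]\cup[b,1]$.

If $t^*=1$, this means $C=M=O_{1/2,1/2}$. If $t^*<1$, then $C_{[a,b]}=\Pi$, because independence conditional on $J(t)^2$ passes to the limit in $t$. Hence $C=O_{a,b}$. By \eqref{Ordinal}, $\Delta(O_{a,b})=0$ holds if and only if $z=\frac12$, that is, $b=1-a$. This proves both directions of the characterization.
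\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop.Linear}]
1. The function $E_C$ vanishes on the boundary of $\I^2$. In each argument it is concave and symmetric about $\frac12$. Hence $f(s,t):=E_C(s/2,t/2)$ is non-decreasing and concave in each argument on $\I^2$ and vanishes on the axes. By \eqref{Rep},
\begin{equation}\label{Folded}
\gamma(C)=2\int_0^1f(t,t)\dd t,\qquad\rho(C)=3\int_{\I^2}f(s,t)\dd s\dd t .
\end{equation}
For $0<s\le t$, monotonicity gives $f(s,t)\ge f(s,s)$ and concavity gives $f(s,t)\ge\frac st f(t,t)$. Weighting these bounds by $\frac13$ and $\frac23$, we get
$$\int_{\{s<t\}}f(s,t)\dd s\dd t\ge\frac13\int_0^1(1-s)f(s,s)\dd s+\frac23\int_0^1\frac t2f(t,t)\dd t=\frac13\int_0^1f(t,t)\dd t .$$
The same bound holds on $\{t<s\}$, and \eqref{Folded} yields $\rho(C)\ge\gamma(C)$.

\smallskip
2. For $0\le u<v\le\frac12$ put $J:=(u,v)$ and $J':=(1-v,1-u)$. By symmetry and \eqref{Minor},
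$$E_C(u,u)+E_C(v,v)-2E_C(u,v)=\mu(J\times J)+\mu(J'\times J')-2\mu(J\times J')\ge0 .$$
The symmetries of $E_C$ extend the inequality $2E_C(u,v)\le E_C(u,u)+E_C(v,v)$ to all of $\I^2$. Since $\mu_A$ has uniform marginals, $\int E_C\dd\mu_A\le\int_0^1E_C(t,t)\dd t$. The assertion now follows from \eqref{Rep}.
\end{proof}

\begin{proof}[Proof of Example \ref{Ex.SI}]
Let $f_0:=0$ on the axes and
$$f_0(s,t):=\frac{3\max\{s,t\}+\min\{s,t\}}{4\sqrt{\max\{s,t\}}},\qquad s,t\in(0,1].$$
Its derivative in $s$ equals $1/(4\sqrt t)$ for $0<s\le t$ and $(3s-t)/(8s^{3/2})$ for $s\ge t$. This derivative is positive and non-increasing. So $f_0$ is non-decreasing and concave in each argument on $\I^2$. Moreover,
$$\int_0^1f_0(t,t)\dd t=\frac23<\frac7{10}=\int_{\I^2}f_0(s,t)\dd s\dd t .$$
The bilinear interpolation $f$ of $f_0$ on a sufficiently fine uniform grid retains symmetry, monotonicity, concavity in each argument and this strict inequality.

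Put $D(u,v):=f\big(2\min\{u,1-u\},2\min\{v,1-v\}\big)$. This function is continuous, piecewise bilinear, concave in each argument and zero on the boundary of $\I^2$. For small $\eps>0$, $C:=\Pi+\eps D$ is therefore a symmetric SI copula with $\nu(C)=C$. We have $E_C=4\eps D$. By \eqref{Rep} and $\tau(C)=4\int C\dd\mu_C-1$,
$$\gamma(C)=8\eps\int_0^1f(t,t)\dd t,\qquad\tfrac23\rho(C)=8\eps\int_{\I^2}f(s,t)\dd s\dd t,\qquad\tau(C)=\tfrac23\rho(C)+O(\eps^2).$$
Both asserted inequalities hold for small $\eps$.
\end{proof}

\end{document}
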